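# The Exact Worst-Case Price of Oblivious Compression for a Remote Vector Gaussian Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A white Gaussian source of dimension $M$ is to be estimated, under quadratic distortion, from a compressed version of $L\le M$ linear measurements in Gaussian noise. The decoder knows the model. The encoder knows only the law of the measurements and a $K$-dimensional linear space that contains the noise covariance. Compress-and-estimate coding is one encoder of this kind, and we determine the worst-case limits of all of them.

For $K<L$, we find in closed form the least rate that always allows one encoder to attain the rate-$R$ indirect distortion-rate function of every model consistent with its knowledge. This rate is within $0.73$ bit of $\big(K+1-\frac1{L-K+1}\big)R$. For white noise of unknown variance and no extra rate, we also find the exact worst-case distortion gap of the best encoder. Its supremum over dimensions and rates evaluates numerically to $0.047$ of the source variance.

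## I. Introduction

The indirect distortion-rate function (iDRF) is the least distortion with which a source can be estimated from a rate-limited description of noisy observations. An encoder that attains it is generally designed for the joint law of the source and the observations. The observations alone need not reveal this law, because their covariance can be split into signal and noise in many ways.

Song, Rini, Kipnis and Goldsmith [1] analyzed one response to this difficulty for a vector Gaussian source in white noise. In compress-and-estimate (CE) coding, the encoder minimizes the squared error of the observations and leaves estimation to the decoder. They showed that CE attains the iDRF below a rate threshold, and they bounded its gap to the iDRF at higher rates.

Their analysis does not separate the loss caused by missing knowledge from the loss caused by choosing CE. We make this separation by optimizing over all block encoders that lack the same knowledge.

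#### Previous Work

The iDRF goes back to [2], [3]; see also [4]. The operational meaning of the CE distortion is studied in [5].

The closest earlier criterion is the minimax distortion redundancy of Dembo and Weissman [6]. They considered discrete noisy sources whose joint law is known only to lie in a given class, and showed that this redundancy can be positive. We use their criterion with a decoder that knows the model, as in [1].

The penalty for withholding distortion weights from the encoder is computed at high resolution in [7]. The rate needed for one encoder to serve several decoders is studied for perception constraints in [8] and for finite task families in [9]. Multitask Gaussian representations are treated through the information bottleneck in [10], which uses the same standard covariance parametrization as we do. In the opposite situation, where only the encoder knows a quadratic metric, [11] bounds the price of universality by $0.11$ bit per dimension.

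To our knowledge, neither of the two worst-case values below has been determined before.

#### Contributions

We assume $L\le M$ throughout.

* **Rate.** Suppose that the noise covariance depends linearly on $K<L$ unknown parameters. We find the exact worst-case rate needed to match an informed encoder of rate $R$. Rate $(K+1)R$ always suffices, and no smaller multiple of $R$ works for all $L$ and $R$. The model of [1] has $K=1$.
* **Distortion.** For white noise, we find the exact worst-case gap to the iDRF when no extra rate is allowed. With two observations and two sources, its maximum over $R$ is $(5\sqrt5-11)/4$.
* **Low rates.** For white noise, no encoder is optimal for all consistent noise variances at any positive rate, unless the observations are themselves white.

#### Paper Organization

Sec. II defines the problem and reduces it to a matrix optimization. Sec. III states the results and works out an example, and Sec. IV concludes. The two theorems are sketched in the body and proved in full in the appendices.

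#### Notation

We write $\log$ for the base-2 logarithm, $a^+=\max\{a,0\}$, and $\preceq$ for the positive semidefinite order. The vector $\mathbf 1_k\in\mathbb R^L$ has $k$ ones followed by zeros, and $\mathbf 1=\mathbf 1_L$. To a rate $R$ we associate $\rho=2R\ln2$, and likewise $\rho'$ to $R'$ and $\rho^\star$ to $R^\star$. For symmetric $L\times L$ matrices, let

$$
\mathcal Q_\rho=\{Q:\ 0\prec Q\preceq I,\ \det Q\ge e^{-\rho}\},\qquad 
\Phi_\rho(W)=\min_{Q\in\mathcal Q_\rho}\operatorname{Tr}(WQ).
$$

The set $\mathcal Q_\rho$ is compact and convex, and $\Phi_\rho$ is continuous and concave. For $\rho>0$ and integers $1\le k<\ell$, let

$$
u(k,\ell)=\frac{\ell e^{-\rho/\ell}-ke^{-\rho/k}}{\ell-k},\qquad\text{so that}\qquad e^{-\rho/\ell}<u(k,\ell)<1. \tag{1}
$$

The first inequality holds because $e^{-\rho/k}<e^{-\rho/\ell}$. The second is the inequality of arithmetic and geometric means (AM-GM).

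## II. System Model

The encoder observes $n$ i.i.d. copies of

$$
Y=AX+Z,\qquad X\sim\mathcal N(0,I_M),\quad Z\sim\mathcal N(0,N).
$$

Here $X$ and $Z$ are independent, $N\succ0$, and $A\in\mathbb R^{L\times M}$ has full rank, with $2\le L\le M$. An encoder $f$ of rate $R'$ maps $Y^n$ to one of $2^{\lfloor nR'\rfloor}$ indices. The decoder knows $(A,N)$, so the distortion is

$$
D(f;A,N)=\frac1{nM}\sum_{i=1}^n\mathbb E\,\big\|X_i-\mathbb E[X_i\mid f(Y^n)]\big\|^2 .
$$

The iDRF $D_{X|Y}(R;A,N)$ is the infimum of this quantity over all $n$ and all encoders of rate $R$.

#### Oblivious Source Coding

A *$K$-parameter noise family* is a linear space $\mathcal V$ of symmetric $L\times L$ matrices with $\dim\mathcal V\le K$. White noise corresponds to $\mathcal V=\mathbb RI$. Another example consists of $K$ groups of sensors, each with its own noise variance.

An *oblivious* encoder may depend on $\mathcal V$ and on $\Sigma=\operatorname{Cov}(Y)$, but not otherwise on the model. A model $(A,N)$ is *consistent* if $N\in\mathcal V$ and $AA^T+N=\Sigma$. We consider only pairs $(\Sigma,\mathcal V)$ that have a consistent model. Define

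$$
G(R',R)=\inf_{n,\ f\text{ of rate }R'}\ \ \sup_{(A,N)\text{ consistent}}\ \big[D(f;A,N)-D_{X|Y}(R;A,N)\big].
$$

The *oblivious rate* and the *oblivious gap* of $(\Sigma,\mathcal V)$ are

$$
R_{\rm ob}(R)=\inf\{R':G(R',R)\le0\},\qquad G_{\rm ob}(R)=G(R,R).
$$

Lower bounds on these quantities apply to CE and to every other encoder designed from $(\Sigma,\mathcal V)$ or less.

**Remark 1.** If $L>M$ and the noise is white, its variance is the smallest eigenvalue of $\Sigma$. An oblivious encoder can then attain the iDRF. This is why we take $L\le M$.

#### Reduction to Error Covariances

Associate with each consistent model the weight matrix

$$
W=\Sigma^{-1/2}AA^T\Sigma^{-1/2}=I-\Sigma^{-1/2}N\Sigma^{-1/2}.
$$

Let $\mathcal W$ be the closure of the set of these matrices. Every $W\in\mathcal W$ satisfies $0\preceq W\preceq I$.

**Proposition 1.** For all $R,R'\ge0$,

$$
M\,G(R',R)=\min_{Q\in\mathcal Q_{\rho'}}\ \max_{W\in\mathcal W}\ \big[\operatorname{Tr}(WQ)-\Phi_\rho(W)\big]. \tag{2}
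$$

The argument is standard and is given in Appendix A. We say that $Q$ *serves* $W$ if $\operatorname{Tr}(WQ)\le\Phi_\rho(W)$. Thus $G(R',R)\le0$ exactly when some $Q\in\mathcal Q_{\rho'}$ serves all of $\mathcal W$.

By Hadamard's inequality, the diagonal part of a matrix in $\mathcal Q_\rho$ is again in $\mathcal Q_\rho$. Hence $\Phi_\rho(\operatorname{diag}v)=\phi(v)$, where

$$
\phi(v)=\min_{x\in\mathcal X}\langle v,x\rangle,\qquad 
\mathcal X=\Big\{x\in(0,1]^L:\prod_lx_l\ge e^{-\rho}\Big\}.
$$

For $\rho>0$ and nonzero $v\ge0$, the unique minimizer is the water-filling solution [4]:

$$
x_l=\min\{1,\theta/v_l\},\qquad \prod_lx_l=e^{-\rho},\qquad 0<\theta<\max_lv_l, \tag{3}
$$

with $x_l=1$ when $v_l=0$. In particular, $\phi(\mathbf 1_k)=ke^{-\rho/k}$.

For white noise, rotate coordinates so that $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_L)$ with $\mu_1\ge\dots\ge\mu_L$. The consistent noise variances $\sigma^2$ fill the interval $(0,\mu_L)$. Therefore $\mathcal W$ is the segment from $I$ to $\operatorname{diag}(w)$, where $w_l=1-\mu_L/\mu_l$. The bracket in (2) is convex in $W$, so only the endpoints matter:

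$$
M\,G_{\rm ob}(R)=\Gamma(w):=\min_{d\in\mathcal X}\max\big\{\langle\mathbf 1,d\rangle-\phi(\mathbf 1),\ \langle w,d\rangle-\phi(w)\big\}. \tag{4}
$$

## III. Main Result

We first ask at what rate an oblivious encoder can equal the iDRF. We then ask how close it can come without extra rate.

### A. Conditions for Equality

The threshold below which CE is optimal in [1, Sec. III-A] depends on $\sigma^2$. No choice of encoder removes this dependence.

**Proposition 2.** For white noise and $R>0$, we have $G_{\rm ob}(R)=0$ if and only if $\Sigma$ is a multiple of $I$.

*Proof.* Both terms in (4) are nonnegative, and the first vanishes only at $d=e^{-\rho/L}\mathbf 1$. If $w=0$, this choice gives $\Gamma(w)=0$. If $w\ne0$, then (3) and $w_L=0$ show that the second term vanishes only when $d_L=1$. The two terms therefore cannot vanish together. ∎

The next theorem gives the rate that restores equality.

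**Theorem 1.** Let $1\le K<L\le M$ and $R>0$. Put $\ell=L-K+1$ and

$$
R^\star=KR+\frac{\ell-1}{2}\,\log\frac{\ell-1}{\ell\,2^{-2R/\ell}-2^{-2R}}. \tag{5}
$$

1. For every $K$-parameter noise family and every $\Sigma$, we have $R_{\rm ob}(R)\le R^\star$.
2. Let $\mathcal V$ consist of the diagonal matrices whose last $\ell$ diagonal entries are equal. Then $\sup_\Sigma R_{\rm ob}(R)=R^\star$.
3. For white noise ($K=1$), we have $R_{\rm ob}(R)=R^\star$ whenever $\mu_1>\mu_2=\dots=\mu_L$.

*Proof sketch.* The weight matrices span a space of dimension at most $K+1$. By Helly's theorem, it suffices to serve any $K+1$ of them. Concatenating their optimal descriptions would cost $(K+1)R$.

To save rate, we use the linear dependence of the $K+1$ noise covariances. It allows one of the constraints to be traded for a constraint on $\operatorname{Tr}Q$. An exchange lemma shows that this trade is possible within rate $R^\star$, even when the matrices do not commute.

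For the converse, we construct $\Sigma$ so that $K$ orthogonal directions each require nearly the full rate $R$. One further model requires the last $\ell$ coordinates to be described well on average. See Appendix B. ∎

#### Discussion

The second term of (5) is $-\frac{\ell-1}2\log u(1,\ell)$, and $e^{-\rho/\ell}<u(1,\ell)<\frac{\ell}{\ell-1}e^{-\rho/\ell}$. Consequently,

$$
\Big(K+1-\frac1\ell\Big)R-\frac1{2\ln2}\ <\ R^\star\ <\ \Big(K+1-\frac1\ell\Big)R,
$$

where $1/(2\ln2)<0.73$. For large $\ell$ and $R$, each unknown noise parameter thus costs nearly one more copy of the rate in the worst case.

For $K\ge L$ the worst-case value is $LR$. Indeed, $Q=e^{-\rho}I$ serves every $W\succeq0$. Conversely, take $\Sigma=I$ with arbitrary diagonal noise. Then $\mathcal W$ contains each coordinate projection, which forces $Q_{ll}\le e^{-\rho}$ for all $l$.

For white noise with $w\neq0$, an encoder of rate $R^\star$ is explicit. Let $x$ be the water-filling solution for $w$, put $u=u(1,L)$, and take

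$$
Q=\operatorname{diag}(x_1,ux_2,\dots,ux_L).
$$

This encoder designs for the largest consistent noise variance and then refines every direction but the first by the same amount. It serves $\operatorname{diag}(w)$ because $u<1$. Since $x_1\le e^{-\rho/L}<u$,

$$
x_1-e^{-\rho}=x_1\Big(1-\prod_{l\ge2}x_l\Big)\le u\sum_{l\ge2}(1-x_l).
$$

Hence $\operatorname{Tr}Q\le e^{-\rho}+(L-1)u=Le^{-\rho/L}$. So $Q$ also serves $I$, and by convexity it serves all of $\mathcal W$.

### B. Performance Gap

For $\alpha,\delta\in(0,1)$, define

$$
g(\alpha,\delta)=\alpha\,\delta^{1/\alpha}\left[\left(\frac{1-\alpha}{\delta-\alpha\delta^{1/\alpha}}\right)^{\frac{1-\alpha}{\alpha}}-1\right].
$$

**Theorem 2.** For white noise, $2\le L\le M$ and $R>0$,

$$
\sup_\Sigma G_{\rm ob}(R)=\frac LM\ \max_{1\le k<L}\ g\Big(\frac kL,\,2^{-2R/L}\Big). \tag{6}
$$

The supremum is approached by covariances with two distinct eigenvalues whose ratio tends to infinity.

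*Proof sketch.* For $w=\mathbf 1_k$, problem (4) is solved by equalizing its two terms. It remains to show that $\Gamma$ is maximized at a vector of this form. We write its maximum as a joint maximization over the weights, a mixing parameter and an informed allocation. If a weight strictly between $0$ and $1$ receives positive rate, the second-order optimality condition contradicts a quantitative AM-GM inequality. See Appendix C. ∎

Since $g$ is continuous, the supremum of (6) over all $L\le M$ and $R$ is

$$
\gamma=\sup_{0<\alpha,\delta<1}g(\alpha,\delta).
$$

Numerical evaluation gives $\gamma\approx0.0472$, near $\alpha=0.39$ and $\delta=0.44$.

For comparison, apply CE at rate $R'$ with $L=M$ and $\Sigma=\operatorname{diag}(\mu,1,\dots,1)$, where $\mu\ge2^{2R'}$. CE describes only the first coordinate, so its distortion is at least $1-1/L$. As $\sigma^2\to0$, the rate-$R$ iDRF tends to $2^{-2R/L}$. The CE gap can therefore be arbitrarily close to $1$, even with $R'$ equal to any fixed multiple of $R$. Most of this worst-case loss can be avoided without further knowledge at the encoder.

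### C. Two Observations, Two Sources Example

Let $L=M=2$, with white noise. For every $\Sigma$ with distinct eigenvalues, Theorem 1 gives

$$
R_{\rm ob}(R)=\tfrac32R-\tfrac12\log\big(2-2^{-R}\big).
$$

With $\delta=2^{-R}$, Theorem 2 gives

$$
\sup_\Sigma G_{\rm ob}(R)=\frac{\delta(1-\delta)^2}{2(2-\delta)}.
$$

The only critical point in $(0,1)$ solves $\delta^2-3\delta+1=0$. The maximum is $(5\sqrt5-11)/4\approx0.0451$, at $R\approx1.39$.

In the example of [1, Sec. III-C], $\Sigma$ has eigenvalues $21$ and $1.5$, and $\sigma^2=1$. The CE gap peaks at about $0.05$ when $R=\frac12\log14\approx1.90$. The same $\Sigma$ arises for every $\sigma^2\in(0,1.5)$. At this rate, the CE gap tends to $\frac12(1-14^{-1/2})^2\approx0.268$ as $\sigma^2\to0$.

The best oblivious encoder of the same rate keeps the gap below $0.042$ for all these noise variances. Matching the iDRF for all of them takes about $2.46$ bits.

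## IV. Conclusion

For $L\le M$ and an informed decoder, we have determined how far the worst-case performance of CE coding can be improved by changing the encoder. With $K<L$ unknown noise parameters, the worst-case rate needed to match the iDRF is (5). With white noise and no extra rate, the worst-case gap is (6). Both lower bounds hold for all block encoders. We have not determined the counterpart of (6) for $K\ge2$.

## References

[1] R. Song, S. Rini, A. Kipnis, and A. J. Goldsmith, "Compress-and-estimate source coding for a vector Gaussian source," *IEEE Information Theory Workshop*, 2017. arXiv:1707.00420.

[2] R. Dobrushin and B. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, vol. 8, no. 5, pp. 293–304, 1962.

[3] J. K. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inf. Theory*, vol. 16, no. 4, pp. 406–411, 1970.

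[4] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[5] A. Kipnis, S. Rini, and A. J. Goldsmith, "The rate-distortion risk in estimation from compressed data," arXiv:1602.02201.

[6] A. Dembo and T. Weissman, "The minimax distortion redundancy in noisy source coding," *IEEE Trans. Inf. Theory*, vol. 49, no. 11, pp. 3020–3030, 2003.

[7] E. Martinian, G. W. Wornell, and R. Zamir, "Source coding with distortion side information," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[8] G. Zhang, J. Qian, J. Chen, and A. Khisti, "Universal rate-distortion-perception representations for lossy compression," *NeurIPS*, 2021.

[9] A. Furutanpey and K. Bunte, "On task scope and information retention in source coding," arXiv:2609.37575, 2026.

[10] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493, 2026.

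[11] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790, 2026.

[12] M. P. Olson, "The selfadjoint operators of a von Neumann algebra form a conditionally complete lattice," *Proc. Amer. Math. Soc.*, vol. 28, pp. 537–544, 1971.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[14] S. H. Tung, "On lower and upper bounds of the difference between the arithmetic and the geometric mean," *Math. Comp.*, vol. 29, no. 131, pp. 834–836, 1975.

## Appendix A: Proof of Proposition 1

Put $U_i=\Sigma^{-1/2}Y_i$, which is standard Gaussian under every consistent model. Then

$$
X_i=A^T\Sigma^{-1/2}U_i+\xi_i,
$$

where $\xi^n$ is centered and independent of $U^n$, and $\mathbb E\|\xi_i\|^2=M-\operatorname{Tr}W$.

Let $m$ be the output of an encoder $f$ of rate $R'$. Set $C_i=\mathbb E[\operatorname{Cov}(U_i\mid m)]$ and $Q=\frac1n\sum_iC_i$. The matrix $Q$ is the same for all consistent models, and

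$$
M\,D(f;A,N)=M-\operatorname{Tr}W+\operatorname{Tr}(WQ). \tag{7}
$$

The law of total covariance gives $Q\preceq I$. Measuring information in nats,

$$
\frac{n\rho'}2\ \ge\ I(U^n;m)\ \ge\ \sum_iI(U_i;m)\ \ge\ -\frac12\sum_i\ln\det C_i\ \ge\ -\frac n2\ln\det Q .
$$

The last three steps use independence of the $U_i$, the Gaussian maximum-entropy bound, and concavity of $\ln\det$. Thus $Q\in\mathcal Q_{\rho'}$.

Conversely, let $Q\in\mathcal Q_{\rho'}$ have eigenvalues $q_l$. In an eigenbasis of $Q$, encode the $l$th coordinate sequence of $U^n$ separately, using a good Gaussian code with $\lfloor\frac n2\log(1/q_l)\rfloor$ bits. The total is at most $\lfloor nR'\rfloor$ bits.

The coordinates are independent, so the averaged error covariance is diagonal in this basis. It converges to $Q$ by the Gaussian rate-distortion theorem [4]. Since $0\preceq W\preceq I$, the convergence in (7) is uniform over the consistent models.

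Applied to a single model, these facts give $M\,D_{X|Y}(R;A,N)=M-\operatorname{Tr}W+\Phi_\rho(W)$. Subtracting this from (7) proves (2). ∎

## Appendix B: Proof of Theorem 1

Put $a=-\ln u(1,\ell)$ and $\beta=\rho/\ell$. By (1) and (5),

$$
0<a<\beta,\qquad \rho^\star=K\rho+(\ell-1)a,\qquad (\ell-1)e^{-a}=\ell e^{-\beta}-e^{-\rho}. \tag{8}
$$

### The exchange lemma

The following lemma combines descriptions through their spectral subspaces. This operation is the meet in Olson's spectral order [12], and we prove the properties that we need.

**Lemma 1.** Let $Q_0,\dots,Q_K\in\mathcal Q_\rho$, and let $j\ne j'$ be two indices. There are $P,P'\in\mathcal Q_{\rho^\star}$ such that

$$
P\preceq Q_i\ \ (i\ne j),\qquad P'\preceq Q_i\ \ (i\ne j'),\qquad \operatorname{Tr}P\le\operatorname{Tr}P'.
$$

*Proof.* Let $F(t)$, $t\ge0$, be a decreasing, piecewise constant family of subspaces of $\mathbb R^L$ that is eventually zero. Write $\Pi_{F(t)}$ for the orthogonal projection onto $F(t)$, and define

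$$
Q[F]=I-\int_0^\infty\Pi_{F(t)}\,e^{-t}\,dt .
$$

Choose an orthonormal basis adapted to these nested subspaces. Then $Q[F]$ is diagonal with entries $e^{-r_l}$, where $r_l$ is the length of time for which the $l$th basis vector belongs to $F(t)$. Hence $0\prec Q[F]\preceq I$, and

$$
-\ln\det Q[F]=\int_0^\infty\dim F(t)\,dt,\qquad 
\operatorname{Tr}Q[F]=L-\int_0^\infty\dim F(t)\,e^{-t}dt. \tag{9}
$$

Enlarging every $F(t)$ decreases $Q[F]$ in the order $\preceq$.

Let $F_i(t)$ be the span of the eigenvectors of $Q_i$ with eigenvalue less than $e^{-t}$. Then $Q_i=Q[F_i]$. Write the eigenvalues of $Q_i$ as $e^{-r_l}$, where $r_l\ge0$ and $\sum_lr_l\le\rho$. For every $t\ge0$,

$$
\int_t^\infty\dim F_i(s)\,ds=\sum_l(r_l-t)^+\le(\rho-t)^+. \tag{10}
$$

For a parameter $b\ge0$, define

$$
F'(t)=\sum_{i\ne j'}F_i(t),\qquad 
F(t)=\begin{cases}\mathbb R^L,&t<b,\\ \sum_{i\ne j}F_i(t),&t\ge b.\end{cases}
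$$

Let $\nu'(t)$ and $\nu(t)$ be their dimensions. By (10), $\int\nu'\le K\rho$. The integral $\int\nu$ is continuous in $b$, is at most $K\rho$ at $b=0$, and tends to infinity with $b$. Choose $b$ so that $\int\nu=\rho^\star$.

The matrices $P=Q[F]$ and $P'=Q[F']$ lie in $\mathcal Q_{\rho^\star}$ and satisfy the required order relations. It remains to compare their traces. Put $H(t)=\int_0^t(\nu-\nu')$. By (9) and integration by parts,

$$
\operatorname{Tr}P'-\operatorname{Tr}P=\int_0^\infty H(t)e^{-t}\,dt .
$$

We use three bounds on $H$.

(i) For $t\le b$, we have $H(t)\ge0$, because $\nu=L$ on $[0,b)$.

(ii) For $b\le t\le\rho$, inequality (10) gives $\int_t^\infty\nu\le K(\rho-t)$. Since $\nu'\le L$,

$$
H(t)\ge\rho^\star-K(\rho-t)-Lt=(\ell-1)(a-t).
$$

(iii) For $t\ge b$, we have $F(t)\subseteq F'(t)+F_{j'}(t)$, so $\nu(t)-\nu'(t)\le\dim F_{j'}(t)$. Also $H(\infty)\ge\rho^\star-K\rho=(\ell-1)a$. By (10),

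$$
H(t)\ge(\ell-1)a-(\rho-t)^+ .
$$

Let $t_0=\rho-(\ell-1)a$, which lies in $(\beta,\rho)$. If $b\ge t_0$, then (i) and (iii) give $H\ge0$ everywhere, and the lemma follows.

If $b<t_0$, consider the continuous function

$$
H_0(t)=\begin{cases}0,&0\le t\le a,\\ (\ell-1)(a-t),&a\le t\le\beta,\\ (\ell-1)a-(\rho-t)^+,&t\ge\beta.\end{cases}
$$

It is nonpositive on $[0,t_0]$, so $H\ge H_0$ on $[0,b]$ by (i). Bounds (ii) and (iii) give $H\ge H_0$ on $[b,\infty)$. Integrating by parts and using (8),

$$
\int_0^\infty H_0(t)e^{-t}dt=-(\ell-1)(e^{-a}-e^{-\beta})+(e^{-\beta}-e^{-\rho})=0 .
$$

Hence $\operatorname{Tr}P\le\operatorname{Tr}P'$. ∎

### Achievability

**Step 1: any $W_0,\dots,W_K\in\mathcal W$ are served by one matrix in $\mathcal Q_{\rho^\star}$.**

Put $\Delta_i(Q)=\operatorname{Tr}(W_iQ)-\Phi_\rho(W_i)$, and let $Q_i\in\mathcal Q_\rho$ attain $\Phi_\rho(W_i)$. Since $W_i\succeq0$, the relation $Q\preceq Q_i$ implies $\Delta_i(Q)\le0$.

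Suppose that the claim fails. The minimax theorem for bi-affine functions on compact convex sets [13] gives $c_0,\dots,c_K\ge0$ with

$$
\sum_ic_i\Delta_i(Q)>0\qquad\text{for all }Q\in\mathcal Q_{\rho^\star}. \tag{11}
$$

The $K+1$ matrices $I-W_i\succeq0$ lie in $\Sigma^{-1/2}\mathcal V\Sigma^{-1/2}$, which has dimension at most $K$. So $\sum_is_i(I-W_i)=0$ for some $s\ne0$. Changing the sign of $s$ if necessary, assume $\sum_is_i\ge0$. Then some $s_i$ is positive, and

$$
h(Q):=\sum_is_i\Delta_i(Q)=\Big(\sum_is_i\Big)\operatorname{Tr}Q-\sum_is_i\Phi_\rho(W_i)
$$

is a nondecreasing function of $\operatorname{Tr}Q$.

*Case 1: no $s_i$ is negative.* Choose $j$ with $s_j>0$. Positive semidefiniteness forces $W_j=I$. Apply Lemma 1 with any $j'\ne j$. Then $\Delta_i(P)\le0$ for $i\ne j$, and $\Delta_j(P)\le\Delta_j(P')\le0$. This contradicts (11).

*Case 2: some $s_i$ is negative.* Let

$$
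\tau=\min_{s_i>0}\frac{c_i}{s_i},\qquad \tau'=\min_{s_i<0}\frac{c_i}{|s_i|},
$$

attained at $j$ and $j'$ respectively. The vector $c-\tau s$ is nonnegative and vanishes at $j$. The vector $c+\tau's$ is nonnegative and vanishes at $j'$. For the matrices of Lemma 1, it follows that

$$
\sum_ic_i\Delta_i(P)\le\tau h(P),\qquad \sum_ic_i\Delta_i(P')\le-\tau'h(P').
$$

By (11), $h(P)>0>h(P')$. This contradicts $\operatorname{Tr}P\le\operatorname{Tr}P'$.

**Step 2: all of $\mathcal W$ is served by one matrix in $\mathcal Q_{\rho^\star}$.**

We use Helly's theorem [13] in the following form. A family of closed convex sets in $\mathbb R^d$, one of them compact, has a common point if every subfamily of at most $d+1$ sets does.

The set $\mathcal W$ lies in $\mathcal S=\mathbb RI+\Sigma^{-1/2}\mathcal V\Sigma^{-1/2}$, which has dimension at most $K+1$. Let $\mathcal C$ be the orthogonal projection of $\mathcal Q_{\rho^\star}$ onto $\mathcal S$ in the trace inner product. This projection preserves $\operatorname{Tr}(WQ)$ for every $W\in\mathcal W$. Consider the family consisting of $\mathcal C$ and the sets

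$$
\{C\in\mathcal S:\operatorname{Tr}(WC)\le\Phi_\rho(W)\},\qquad W\in\mathcal W .
$$

Take at most $K+2$ members of this family. If $\mathcal C$ is not among them, they all contain $0$. If it is, they intersect by Step 1. So the whole family has a common point, and any preimage of that point in $\mathcal Q_{\rho^\star}$ serves $\mathcal W$. Proposition 1 now gives part 1.

### Converse

Let $\mathcal V$ be as in part 2, and let $E_l$ be the projection onto coordinate $l$. For $\epsilon\in(0,1)$, take

$$
\Sigma=I+\frac{\epsilon}{1-\epsilon}E_K .
$$

Every $N=\operatorname{diag}(n_1,\dots,n_{K-1},n_K,\dots,n_K)$ with all $n_i\in(0,1)$ is consistent, with $A=[(\Sigma-N)^{1/2}\ \ 0]$. Let the $n_i$ tend to $1$, except for at most one that tends to $0$. This shows that $\mathcal W$ contains

$$
\epsilon E_K,\qquad E_i+\epsilon E_K\ \ (i<K),\qquad E_K+\dots+E_L .
$$

A matrix $Q\succ0$ that serves all of these satisfies

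$$
Q_{KK}\le e^{-\rho},\qquad Q_{ii}\le e^{-\rho}+\epsilon\ \ (i<K),\qquad \sum_{l\ge K}Q_{ll}\le\ell e^{-\beta}.
$$

The middle bound uses $\Phi_\rho(E_i+\epsilon E_K)\le e^{-\rho}+\epsilon$, obtained by giving all the rate to coordinate $i$. Hadamard's inequality and AM-GM yield

$$
\det Q\le(e^{-\rho}+\epsilon)^{K-1}\,Q_{KK}\left(\frac{\ell e^{-\beta}-Q_{KK}}{\ell-1}\right)^{\ell-1}.
$$

The function $x(\ell e^{-\beta}-x)^{\ell-1}$ is increasing on $[0,e^{-\beta}]$, so we may replace $Q_{KK}$ by $e^{-\rho}$. Thus

$$
-\ln\det Q\ \ge\ -(K-1)\ln(e^{-\rho}+\epsilon)+\rho+(\ell-1)a .
$$

The right side tends to $\rho^\star$ as $\epsilon\to0$. Together with Proposition 1 and part 1, this proves part 2.

For $K=1$ the right side equals $\rho^\star$ for every $\epsilon$. The white-noise problem is invariant under rotation and scaling of $\Sigma$, which proves part 3. ∎

## Appendix C: Proof of Theorem 2

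For $1\le k<L$, put $u_k=u(k,L)$ and

$$
g_k=ke^{-\rho/k}\big(u_k^{-(L-k)/k}-1\big)=L\,g\big(k/L,\,e^{-\rho/L}\big)>0 .
$$

By (4), we must show that the supremum of $\Gamma$ over $[0,1)^{L-1}\times\{0\}$ is $\max_kg_k$.

### Two-valued weights

Let $d^\circ$ have its first $k$ entries equal to $\zeta=e^{-\rho/k}u_k^{-(L-k)/k}$ and its other entries equal to $u_k$. The product of the entries is $e^{-\rho}$, and $\zeta<e^{-\rho/L}<u_k<1$ by (1). Hence $d^\circ\in\mathcal X$. Direct substitution gives

$$
\langle\mathbf 1,d^\circ\rangle-\phi(\mathbf 1)=\langle\mathbf 1_k,d^\circ\rangle-\phi(\mathbf 1_k)=g_k ,
$$

so $\Gamma(\mathbf 1_k)\le g_k$.

For every $d\in\mathcal X$, AM-GM gives $\sum_ld_l/d^\circ_l\ge L$. Equivalently,

$$
\frac1{u_k}\langle\mathbf 1,d-d^\circ\rangle+\Big(\frac1\zeta-\frac1{u_k}\Big)\langle\mathbf 1_k,d-d^\circ\rangle\ge0 .
$$

Both coefficients are positive, so at least one of the inner products is nonnegative. Therefore $\Gamma(\omega\mathbf 1_k)\ge\omega g_k$ for $0<\omega\le1$.

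The covariance $\Sigma=\operatorname{diag}(\mu I_k,I_{L-k})$ has $w=(1-1/\mu)\mathbf 1_k$. Letting $\mu\to\infty$ proves the lower bound in (6).

### Reduction to two-valued weights

For $p\in[0,1]$, write $q=1-p$ and

$$
J(p,w,x)=\phi(p\mathbf 1+qw)-p\,\phi(\mathbf 1)-q\langle w,x\rangle .
$$

The minimax theorem applied to (4) gives $\Gamma(w)=\max_{p\in[0,1],\,x\in\mathcal X}J(p,w,x)$.

Choose $(p,w,x)$ to maximize $J$ over the compact set where $p\in[0,1]$, $w\in[0,1]^{L-1}\times\{0\}$ and $x\in\mathcal X$. Call the maximum $J^*$. It suffices to show that $w$ can be taken to have entries in $\{0,1\}$. In that case $J^*=\Gamma(\mathbf 1_k)\le g_k$ for some $1\le k<L$.

**First-order conditions.** We have $J^*\ge g_1>0$, whereas $J\le0$ if $p\in\{0,1\}$ or $w=0$. So $0<p<1$ and $w\ne0$, and $x$ is the water-filling solution (3) for $w$. Call its level $\eta$.

Let $d$ be the water-filling solution for $v=p\mathbf 1+qw$, with level $\theta$. This minimizer is unique, so $\phi$ is differentiable at $v$ with gradient $d$ [13]. Stationarity in $p$ gives $\langle\mathbf 1,d\rangle-\phi(\mathbf 1)=\langle w,d-x\rangle$. Since $J^*$ is the average of these two quantities with weights $p$ and $q$,

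$$
J^*=\langle\mathbf 1,d\rangle-Le^{-\rho/L}=\langle w,d-x\rangle . \tag{12}
$$

Call a coordinate $l$ *fractional* if $0<w_l<1$. Stationarity in $w_l$ gives $d_l=x_l$ at each fractional coordinate. If this common value is $1$, lowering $w_l$ to $0$ changes neither water-filling solution and leaves $J$ unchanged. We may therefore assume that $d_l=x_l<1$ at every fractional coordinate.

Let $k$ be the number of coordinates with $w_l=1$. Only these contribute to the last expression in (12), so $k\ge1$. At these coordinates $d_l=\theta<1$ and $x_l=\eta<1$. Hence

$$
J^*=k(\theta-\eta),\qquad\text{and in particular }\theta>\eta. \tag{13}
$$

At the coordinates with $w_l=0$, we have $x_l=1$ and $d_l=d_L$. The identity $\prod_ld_l=\prod_lx_l$ and the inequality $\theta>\eta$ force $d_L<1$. Thus $d_L=\theta/p$.

Put $z=1/p$. The vector $d$ has one entry $\theta$ and another entry $\theta z$. Replace these two by their geometric mean and apply AM-GM. This is the bound of [14], also used in [1]. Together with (12), it gives

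$$
J^*\ge\theta(\sqrt z-1)^2. \tag{14}
$$

**Second-order condition.** Suppose that some coordinate $i$ is fractional. Then

$$
x_i=\frac{\eta}{w_i}=\frac{\theta}{p+qw_i}<1. \tag{15}
$$

For small real $s$, make three changes:

* adjust $w_i$ so that $v_i$ becomes $v_ie^s$;
* replace $x_i$ by $x_ie^{-s}$;
* replace $x_l=\eta$ by $\eta e^{s/k}$ at the $k$ coordinates with $w_l=1$.

The new point is feasible. Call its objective value $J_s$. For every $v'\ge0$, weak duality gives

$$
\phi(v')\ge\sum_l\min_{0<y\le1}\big(v'_ly-\theta\ln y\big)-\theta\rho,
$$

with equality at $v'=v$. When $v_i'>\theta$, the $i$th summand is $\theta\big(1+\ln(v_i'/\theta)\big)$. So the first term of $J$ changes by at least $\theta s$. The term $qw_ix_i$ becomes $(v_ie^s-p)x_ie^{-s}$. Therefore

$$
0\ \ge\ J_s-J^*\ \ge\ \theta s+px_i(e^{-s}-1)-qk\eta\,(e^{s/k}-1).
$$

The last expression vanishes at $s=0$ and is nonpositive nearby. Its second derivative at $0$ is thus nonpositive, which says that $px_i\le q\eta/k$. By (15), $w_i\ge kp/q$. Since $w_i<1$, this also gives $z>k+1\ge2$.

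The function $\omega\mapsto\omega/(p+q\omega)$ is increasing, so (15) yields

$$
\frac\eta\theta=\frac{w_i}{p+qw_i}\ge\frac{k}{q(k+1)} .
$$

Substituting into (13), we obtain

$$
J^*\le k\theta\Big(1-\frac{k}{q(k+1)}\Big)
=\frac{\theta}{z-1}\Big(z+1-(k+1)-\frac z{k+1}\Big)
\le\frac{\theta(\sqrt z-1)^2}{z-1}.
$$

The last step uses $(k+1)+z/(k+1)\ge2\sqrt z$. Because $z>2$, this contradicts (14).

Hence no coordinate is fractional, and $J^*=\max_kg_k$. Dividing by $M$ proves (6). ∎
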